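# A Gibbs Sampler for Integer Least-Square Problems that Mixes in $N\ln N$ Steps at the Maximum-Likelihood Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov chain Monte Carlo (MCMC) for the binary integer least-square (LS) problem with an $N\times N$ Gaussian matrix. It has been open whether an MCMC detector can mix in polynomial time while its stationary distribution favors the optimal solution. We show that it can. The detector is a reversible single-site Gibbs sampler with temperature $\alpha^2=\mathrm{SNR}/3$ where the residual is large and $\alpha^2=1$ where it is small. Suppose that $\mathrm{SNR}-2\ln N+\ln\ln N\to\infty$, which is the threshold for maximum-likelihood detection. Then the stationary distribution concentrates on the optimal solution, and the mixing time from the worst initial state is $(1+o(1))N\ln N$. The proof does not need the absence of local minima. It shows that a Gibbs sampler can stall only at solutions of the TAP equations, and that at $\alpha^2=\mathrm{SNR}/3$ all such solutions are close to the transmitted vector.

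## I. Introduction

Maximum-likelihood (ML) detection in multiple-antenna (MIMO) systems is an integer LS problem. The sphere decoder solves it exactly, but needs exponential expected time at any fixed signal-to-noise ratio (SNR) [1]. Gibbs samplers are a cheap alternative, although they tend to stall at high SNR [2]. Their speed depends on the stationary probability of the optimal solution and on the mixing time. The first quantity was analyzed in [3]. For the second, Xu, Dimakis and Hassibi [4] proved the bound $N\ln N+O(N)$ when the channel has orthogonal columns. They also showed that local minima force $\alpha^2=\Omega(\mathrm{SNR})$ if the mixing time is to stay bounded as the SNR grows, and their simulations suggest that large Gaussian channels almost always have local minima. Whether MCMC detectors mix in time polynomial in $N$ is stated as an open problem in [5].

Other detectors are now better understood. Box relaxation recovers the transmitted vector above $\mathrm{SNR}\approx4\ln N$ [6], and Papailiopoulos [7] gave a polynomial-time detector at the ML threshold $\mathrm{SNR}\approx 2\ln N$. For the Gibbs sampler, the spectral condition of [8] gives fast mixing when $\alpha^2>(4+\epsilon)\,\mathrm{SNR}$, which is far too hot for reliable detection. Recent results for Sherrington–Kirkpatrick models cover the high-temperature phase [9], strong external fields [10], and starts inside a phase [11]. To our knowledge, no polynomial worst-case mixing bound was known for a single-site sampler that concentrates on the ML solution of the square Gaussian channel.

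In this paper we prove such a bound, and it has the same leading term as the bound for orthogonal columns. The only change to the sampler of [4] is that the temperature takes two values, according to the size of the residual. Energy-dependent temperatures are a classical device [12], and the norm-2 detector of [5] is another example. The main work is to show that no state, however it is chosen, traps the chain at the higher temperature.

We use the locally stationary distributions of [13], the equations of Thouless, Anderson and Palmer (TAP) [14], [15], and approximate message passing [15]–[17] with its non-backtracking structure [18]. Starting message passing from a sample is borrowed from reconstruction on trees [19]. First-moment counts of TAP solutions go back to [20], [21]. For linear models, [22] studies the TAP free energy near the Bayes solution, whereas we must control every approximate solution at a mismatched temperature.

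Section II gives the model, and Section III gives the sampler and the main theorems. Sections IV and V describe where the sampler can stall. Sections VI and VII prove the main theorems, and Section VIII concludes.

## II. System Model

Write $S$ for the SNR, which may depend on $N$. The received vector is
$$y=\sqrt{S/N}\,Hx+v,\qquad x\in\{\pm1\}^N,$$
where $H\in\mathbb R^{N\times N}$ and $v\in\mathbb R^N$ have independent standard Gaussian entries. After changing the signs of columns, we may assume that the all-ones vector $\mathbf 1$ was sent. Put $A=H/\sqrt N$, with columns $a_i$, and let $G=A^TA$, $w=v/\sqrt S$ and $\bar y=A\mathbf 1+w$. ML detection minimizes
$$F(x)=\tfrac12\|\bar y-Ax\|^2=\tfrac1{2S}\big\|y-\sqrt{S/N}\,Hx\big\|^2 .$$
Let $K=K(x)=\{i:x_i=-1\}$ be the set of errors and $n=n(x)$ its size. Then $\bar y-Ax=2A\mathbf 1_K+w$.

For vectors we write $\langle u,u'\rangle=u^Tu'/N$, $|u|=\|u\|/\sqrt N$ and $\langle u\rangle=\langle u,\mathbf 1\rangle$. For a diagonal matrix, $\langle D\rangle=\operatorname{tr}D/N$. Scalar functions act entrywise. We write $\mathcal N_a$ for the centered Gaussian density with covariance $aI$, and $\tau(r)=\|Ar\|^2/\|r\|^2$. Instances with different $N$ are taken to be independent.

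We use the following standard facts. The first three hold almost surely for all large $N$.

* **(F1)** $\|A\|\le3$, $|v|\le2$, and $\max_{i,j}|G_{ij}-\delta_{ij}|\le N^{-0.49}$.
* **(F2)** For every $\delta>0$ there is $\rho>0$ such that all principal submatrices of $G-\operatorname{diag}G$ of size at most $2\rho N$ have norm at most $\delta$. This is a union bound over the singular value estimates in [23].
* **(F3)** $\sqrt{\tau(r)}\ge1-1/\sqrt2-o(1)$ for all nonzero $r$ with nonnegative entries. This follows from (F5) and Gordon's inequality [24], $\mathbb E\min_{r\in T}\|Hr\|\ge\mathbb E\|v\|-\mathbb E\max_{r\in T}v^Tr$, for the set $T$ of nonnegative unit vectors.
* **(F4)** For fixed $r\ne0$, $N\tau(r)$ is chi-square with $N$ degrees of freedom, so $\tau(r)$ has large-deviation rate $J(\tau)=(\tau-1-\ln\tau)/2$. Given $\tau(r)=\tau$, the vector $Gr$ is Gaussian with mean $\tau r$. Its covariance is $\tau|r|^2$ times the projection onto $r^\perp$.
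* **(F5)** If $\Phi(A)$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}\le e^{\theta^2L^2/2N}$ for all real $\theta$.

## III. Gibbs Sampling and Mixing Time

For an increasing function $U$, let $\pi(x)\propto e^{-U(F(x))}$. The Gibbs sampler picks a uniformly random coordinate and resamples it from its conditional law under $\pi$. Its transition matrix $P$ is reversible, and one step costs $O(N)$ operations. Its mixing time [25] is
$$t_{\rm mix}(\epsilon)=\min\{t:\ \max_x\|P^t(x,\cdot)-\pi\|_{TV}\le\epsilon\}.$$

The sampler of [4] at temperature $\alpha$ has $U(F)=\beta F$ with $\beta=S/\alpha^2$. The **two-temperature sampler** has
$$U(F)=S\min(F,N/60)+3\max(F-N/60,\,0).$$
Thus $\alpha^2=1$ where the squared residual is below $NS/30$, and $\alpha^2=S/3$ where it is above.

**Theorem III.1.** *Suppose that $S-2\ln N+\ln\ln N\to\infty$. For the two-temperature sampler and every $\epsilon\in(0,1)$,*
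$$\pi(\mathbf 1)\to1\qquad\text{and}\qquad\frac{t_{\rm mix}(\epsilon)}{N\ln N}\to1$$
*in probability over $H$ and $v$. In particular, with probability tending to one, $\mathbf 1$ is the ML solution and the sampler finds it from any initial state in $O(N^2\ln N)$ operations.*

The SNR condition is sharp. Given $v$, the $N$ neighbors of $\mathbf 1$ beat it independently, each with probability $(1+o(1))\Pr(v_1>\sqrt S)$ when $S=O(\ln N)$. So ML detection itself fails if $S-2\ln N+\ln\ln N\to-\infty$.

The main step is a theorem about the unmodified sampler.

**Theorem III.2.** *There is a constant $S_0$ with the following property. Let $S\ge S_0$ and $T/N\to\infty$, and let $(X_t)$ be the Gibbs sampler at the fixed temperature $\alpha^2=S/3$. Then, almost surely over $H$ and $v$,*
$$\max_x\ \frac1T\sum_{t<T}\Pr\big(n(X_t)>N/200\mid X_0=x\big)\to0 .$$

## IV. From Local Minima to TAP Solutions

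In this section $\beta>0$ is any constant and $\pi\propto e^{-\beta F}$. Let $P_i$ be the kernel that resamples coordinate $i$. The distance of a distribution $\nu$ from local equilibrium is measured by
$$I(\nu)=\frac1N\sum_i\mathrm{KL}(\nu\,\|\,\nu P_i).$$
For $h\in\mathbb R^N$ put $V(h)=\langle\operatorname{sech}^2h\rangle$, $\gamma(h)=1/(1/\beta+V(h))$ and
$$\Psi(h)=h-\gamma(h)\tanh h-\beta A^T(\bar y-A\tanh h).$$
The TAP equations are $\Psi(h)=0$. We call $h$ an *$\eta$-solution* if $|\Psi(h)|\le\eta$.

**Theorem IV.1.** *For almost every sequence of matrices $A$ the following holds. Let $|\bar y|=O(1)$, and let $\nu=\nu_N$ be any distributions with $I(\nu)\to0$. Fix $\eta>0$. With probability tending to one over $x\sim\nu$, there is an $\eta$-solution $h$ with $|\langle x\rangle-\langle\tanh h\rangle|\le\eta$.*

Since $\nu$ may depend on $A$ in any way, we need estimates that are uniform in $x$. Let $A_\ell=A$ for odd $\ell$ and $A_\ell=A^T$ for even $\ell$. Given diagonal matrices $D_0,D_1,\dots$, define the *word* $W_\ell$ of length $\ell$ by
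$$W_{-1}=0,\qquad W_0=D_0,\qquad W_{\ell+1}=D_{\ell+1}\big(A_{\ell+1}W_\ell-\langle D_\ell\rangle W_{\ell-1}\big).\tag{1}$$

**Lemma IV.2.** *Almost surely, for every fixed $\ell\ge1$, we have $\sum_j\max_i(W_\ell)_{ij}^2=o(N)$ uniformly over diagonal matrices with bounded entries.*

*Proof.* First let the $D_k$ be deterministic. We show by induction on $\ell$ that $\max_i|(W_\ell)_{ij}|\to0$ in probability, uniformly in $j$ and in the $D_k$. Since $\|W_\ell\|$ has bounded moments, this also gives $\operatorname{tr}W_\ell/N\to0$ in probability.

We may assume $(D_0)_{jj}=1$. Let $A'$ be $A$ with column $j$ set to zero. Let $W'_k$ be the words built from $A'^T$ in place of $A$ and from $D_1,D_2,\dots$. They are independent of $a_j$. We claim that for $1\le k\le\ell$, column $j$ of $W_k$ equals $W'_{k-1}a_j$ up to an error whose Euclidean norm tends to zero in probability. This is exact for $k=1$. Consider the step from $k$ to $k+1$.

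* If $k$ is even, row $j$ of $W'_{k-1}$ vanishes. So $A$ and $A'$ act identically on $W'_{k-1}a_j$.
* If $k$ is odd, using $A^T$ instead of $A'^T$ adds $a_j^TW'_{k-1}a_j=\operatorname{tr}W'_{k-1}/N+o(1)$ to coordinate $j$. For $k=1$ this cancels the subtracted term in (1). For $k\ge3$ it tends to zero by induction, because $W'_{k-1}$ is a bounded-rank perturbation of a shorter word in $A^T$, and $A^T$ has the same law as $A$.

This proves the claim. By independence, all entries of $W'_{\ell-1}a_j$ are $O(\sqrt{\ln N/N})$ with high probability, which completes the induction.

Now let $\Phi=(\sum_j\max_i(W_\ell)_{ij}^2)^{1/2}$. This is a norm of $W_\ell$ dominated by the Frobenius norm, so it is $O(1)$-Lipschitz in $A$ on $\{\|A\|\le3\}$. A Lipschitz extension has median $o(\sqrt N)$. By (F5) it exceeds $\epsilon\sqrt N$ with probability $e^{-\Omega(N^2)}$. Changing the diagonal entries by $\epsilon$ changes $\Phi$ by $O(\epsilon\sqrt N)$. A union bound over a net of size $e^{O(N)}$ finishes the proof. ∎

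Fix a sequence of matrices satisfying (F1) and Lemma IV.2. A *field* is a sequence of maps $f:\{\pm1\}^N\to\mathbb R^N$ with $\max_x|f(x)|=O(1)$. Let $x^{(j)}$ be $x$ with coordinate $j$ flipped, and let $\partial f(x)$ be the matrix with columns
$$\partial_jf=\tfrac12x_j\big(f(x)-f(x^{(j)})\big).$$
Write $B\approx B'$ if $\|B-B'\|_{\rm F}=o(\sqrt N)$ uniformly in $x$.

Let $\mathcal F_\ell$ be the class of fields for which $\partial f\approx$ a fixed finite sum of words with lengths in $\{\ell,\ell+2,\dots\}$. The diagonal matrices must be uniformly bounded but may depend on $x$. Fields that do not depend on $x$ lie in every $\mathcal F_\ell$. A bounded scalar $\sigma(x)$ is *slow* if $\sum_j(\sigma(x)-\sigma(x^{(j)}))^2\to0$ uniformly in $x$. Lipschitz functions of slow scalars are slow.

**Lemma IV.3.**

1. *If $f\in\mathcal F_\ell$ and $f'\in\mathcal F_{\ell'}$, then $\langle f,f'\rangle$ is slow. If $\sigma$ is slow, then $\partial(\sigma f)\approx\sigma\,\partial f$.*
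2. *Let $\ell\ge1$ and $f_1,\dots,f_q\in\mathcal F_\ell$. Let $\phi:\mathbb R^q\to\mathbb R$ be bounded with bounded derivatives of all orders. Then $\partial[\phi(f_1,\dots,f_q)]\approx\sum_p\operatorname{diag}(\phi_p)\,\partial f_p$, where $\phi_p$ is the $p$-th partial derivative. Hence $\phi(f_1,\dots,f_q)\in\mathcal F_\ell$.*
3. *If $\ell\ge1$ and $f\in\mathcal F_\ell$, then $A_{\ell+1}f\in\mathcal F_{\ell-1}$.*

*Proof.* For part 1, flipping $x_j$ decreases $N\langle f,f'\rangle$ by
$$2x_j(f^T\partial_jf'+f'^T\partial_jf)-4(\partial_jf)^T\partial_jf'.$$
The squares of these numbers sum to $o(N^2)$, because $\partial f$ and $\partial f'$ have operator norm $o(\sqrt N)$ and Frobenius norm $O(\sqrt N)$. The second statement follows from $\partial_j(\sigma f)=\sigma\partial_jf+f(x^{(j)})\partial_j\sigma$.

For part 2, entry $(i,j)$ of the error is $O(\min(\Delta_{ij},\Delta_{ij}^2))$, where $\Delta_{ij}=\max_p|(\partial f_p)_{ij}|$. The squares sum to $o(N)$, since Lemma IV.2 gives $\sum_{i,j}W_{ij}^4=o(N)$ for every word of positive length. Part 3 is immediate from (1). ∎

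We now run message passing from $x$ itself. Set $m^0=x$, $z^{-1}=0$, $V_k=1-|m^k|^2$, $\gamma_k=1/(1/\beta+V_k)$ and
$$z^k=\gamma_k(\bar y-Am^k+V_kz^{k-1}),\qquad h^{k+1}=A^Tz^k+\gamma_km^k,\qquad m^{k+1}=\tanh h^{k+1}.$$
Take $D_0=I$, $D_{2k+1}=-\gamma_kI$, and $D_{2k}=\operatorname{diag}(\operatorname{sech}^2h^k)$ for $k\ge1$. Lemma IV.3 and induction show that $V_k$ and $\gamma_k$ are slow and that
$$\partial m^k\approx W_{2k},\qquad\partial z^k\approx W_{2k+1},\qquad\partial h^{k+1}\approx A^TW_{2k+1}-\langle D_{2k+1}\rangle W_{2k}.\tag{2}$$
So $m^k\in\mathcal F_{2k}$, $z^k\in\mathcal F_{2k+1}$ and $h^{k+1}\in\mathcal F_{2k+2}$.

Put $\delta m^k=m^k-m^{k+1}$ and $\delta z^k=z^k-z^{k+1}$. The definition of $z^k$ gives the first identity below, and subtracting two consecutive instances gives the second:
$$\bar y-Am^k=z^k/\beta-V_k\,\delta z^{k-1},\qquad\delta z^k=\gamma_{k+1}(V_k\,\delta z^{k-1}-A\,\delta m^k).\tag{3}$$
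Write $\doteq$ when the difference of two scalars tends to zero in $L^2(\nu)$.

**Lemma IV.4.** *If $I(\nu)\to0$, then for every $k\ge0$:*

*(a) $\langle\delta m^k,f\rangle\doteq0$ for all $f\in\mathcal F_{2k+2}$;*

*(b) $\langle\delta z^k,f\rangle\doteq0$ for all $f\in\mathcal F_{2k+3}$;*

*(c) $|\delta m^k|^2\doteq\langle\delta m^k,m^k\rangle\doteq V_{k+1}-V_k$ and $|\delta z^k|^2\doteq\langle\delta z^k,z^k\rangle\doteq\gamma_k-\gamma_{k+1}$.*

*Proof.* For (a) it is enough to prove $\mathbb E_\nu\langle\delta m^k,f\rangle\to0$ for all $f\in\mathcal F_{2k+2}$, because $\langle\delta m^k,f\rangle f$ lies in the same class.

*Statement (a) for $k=0$.* By (F1), $\mathbb E_\pi[x_i\mid x_{-i}]=m^1_i+o(1)$ uniformly. The function $\bar f_i=f_i-x_i(\partial f)_{ii}$ does not depend on $x_i$, and $|f-\bar f|\to0$ by Lemma IV.2. Conditioning on $x_{-i}$ and using the Pinsker and Cauchy–Schwarz inequalities gives $\mathbb E_\nu\langle x-m^1,\bar f\rangle=O(\sqrt{I(\nu)})+o(1)$.

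*Statements (b) and (c) for $k$.* Assume (a) for $k$, and (b) for $k-1$ if $k\ge1$. Recall that $V_0=0$. Statement (b) follows from (3) and Lemma IV.3(3). The first half of (c) follows from (a) with $f=m^{k+1}$, since $V_{k+1}-V_k=\langle\delta m^k,m^k+m^{k+1}\rangle$. For the second half,
$$|\delta z^k|^2\doteq\langle\delta z^k,z^k\rangle\doteq-\gamma_{k+1}\langle\delta m^k,h^{k+1}-\gamma_km^k\rangle\doteq\gamma_k\gamma_{k+1}(V_{k+1}-V_k)=\gamma_k-\gamma_{k+1}.$$

*Statement (a) for $k+1$.* Let $f\in\mathcal F_{2k+4}$ and $\sigma=\gamma_k-\gamma_{k+1}$. Consider the field $\phi=\phi(h^{k+1},h^{k+2},f,\sigma\mathbf 1)\in\mathcal F_{2k+2}$, with $\phi$ as in Lemma IV.3(2). Its last three arguments lie in $\mathcal F_{2k+4}$. By (1) and (2), $A\operatorname{diag}(\phi_1)\partial h^{k+1}\approx\langle\phi_1\rangle W_{2k+1}$ plus a word of length $2k+3$. Therefore
$$A\phi-\langle\phi_1\rangle z^k\in\mathcal F_{2k+3}.$$
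Also $h^{k+1}-h^{k+2}=A^T\delta z^k+\gamma_k\delta m^k+\sigma m^{k+1}$. So (a)–(c) give
$$\langle h^{k+1}-h^{k+2}-\sigma\tanh h^{k+1},\,\phi\rangle\doteq\sigma\langle\phi_1\rangle.$$

Let $(\mathsf h,\mathsf h',\mathsf f,\mathsf s)$ be a subsequential limit in law of $(h^{k+1}_i,h^{k+2}_i,f_i,\sigma)$, with $x\sim\nu$ and $i$ uniform. Second moments are bounded, so the identity passes to the limit, and $\mathsf s\ge0$ by (c). Choosing $\phi=\psi/\cosh\mathsf h$ gives
$$\mathbb E\Big[\frac{(\mathsf h-\mathsf h')\psi-\mathsf s\,\psi_1}{\cosh\mathsf h}\Big]=0$$
for all test functions $\psi$. By Stein's characterization of the Gaussian law, the conditional law of $\mathsf h$ given $(\mathsf h',\mathsf f,\mathsf s)$ is the Gaussian with mean $\mathsf h'$ and variance $\mathsf s$, reweighted by $\cosh\mathsf h$. Under this law $\tanh\mathsf h$ has mean $\tanh\mathsf h'$. Thus $\mathbb E[(\tanh\mathsf h-\tanh\mathsf h')\mathsf f]=0$ for every subsequential limit, and $\mathbb E_\nu\langle\delta m^{k+1},f\rangle\to0$. ∎

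*Proof of Theorem IV.1.* Fix a large $L$. By (c),
$$\sum_{k<L}\big(|\delta m^k|^2+|\delta z^k|^2\big)\doteq V_L+\beta-\gamma_L\le1+\beta.$$
So with probability tending to one, some term is at most $(2+\beta)/L$. For that $k$, (3) gives
$$\Psi(h^{k+1})=(1+\beta V_{k+1})A^T\delta z^k+\gamma_k\delta m^k+(\gamma_k-\gamma_{k+1})m^{k+1}.$$
Hence $|\Psi(h^{k+1})|\le C_\beta L^{-1/2}\le\eta$. Finally, (a) with $f=\mathbf 1$ gives $\langle x\rangle\doteq\langle m^{k+1}\rangle$ for all $k<L$. ∎

## V. The Absence of Spurious TAP Solutions

In this section $\beta=3$ and $\bar y=A\mathbf 1$. With $r=\mathbf 1-\tanh h$, we have $\Psi(h)=h-\gamma(h)\tanh h-3Gr$.

**Theorem V.1.** *There is a constant $\eta_0>0$ such that, almost surely for all large $N$, every $\eta_0$-solution has $\langle\tanh h\rangle>0.991$.*

Solutions with small $\tau(r)$ will be excluded by a first-moment bound, and the others by Jensen's inequality. The first-moment bound needs a determinant estimate and a scalar inequality.

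**Lemma V.2.** *For a diagonal matrix $D$ with entries in $[0,1]$, let $\gamma=1/(1/3+\langle D\rangle)$, $g=\gamma/3$ and $M=I+(3G-\gamma I)D$. Fix $\delta>0$. Almost surely, for all large $N$ and all such $D$,*
$$\Phi:=-\tfrac12\ln\det(M^TM+\delta I)\ \ge\ N(1-g+\ln g-3\delta).$$

*Proof.* Fix $D\neq0$; the case $D=0$ is trivial. We have $e^\Phi=\int\mathcal N_1(M\xi)e^{-\delta\|\xi\|^2/2}d\xi$. For fixed $\xi$ put $r=D\xi$, $\tau=\tau(r)$, $q=\xi-(\gamma-3\tau)r$ and $a=9\tau|r|^2$. By (F4),
$$\mathbb E[\mathcal N_1(M\xi)\mid\tau]=\frac{\sqrt{1+a}}{(2\pi(1+a))^{N/2}}\exp\Big(-N\,\frac{|q|^2+9\tau\langle q,r\rangle^2}{2(1+a)}\Big).$$
Let $\theta=\gamma^2\langle D^2\rangle$. Since $\gamma\langle D\rangle=1-g$, we have $\theta\le\gamma(1-\gamma/3)\le3/4$. Put $\sigma^2=1/(1-\theta)\le4$.

Restrict the integral to the $\xi$ with $\langle\xi,D^j\xi\rangle=\sigma^2\langle D^j\rangle+o(1)$ for $j=0,1,2$. These are typical for $\mathcal N_{\sigma^2}$, so they have volume $(2\pi e\sigma^2)^{N/2}e^{o(N)}$. Restrict also to $\tau=g^2+o(1)$, which has probability $e^{-NJ(g^2)+o(N)}$. Then, up to $o(1)$,
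$$1+a=\sigma^2,\qquad|q|^2=\sigma^2\big(1-(2-\theta)(1-g)^2\big),\qquad9\tau\langle q,r\rangle^2=(1-g)^2.$$
Hence, uniformly in $D$,
$$N^{-1}\ln\mathbb Ee^\Phi\ge\tfrac12(1-g)^2-J(g^2)-2\delta-o(1)=1-g+\ln g-2\delta-o(1).$$

Since $e^\Phi\le\delta^{-N/2}$, the event $\|A\|>L$ contributes negligibly when $L=L(\delta)$ is large. On $\{\|A\|\le L\}$ the function $\Phi$ is $O(\sqrt N)$-Lipschitz. By (F5), a Lipschitz extension $\tilde\Phi$ has $\mathbb E\tilde\Phi\ge\ln\mathbb Ee^{\tilde\Phi}-O(1)$, and it falls $\delta N/2$ below its mean with probability $e^{-\Omega(N^2)}$. Changing the entries of $D$ by $\epsilon$ changes both sides of the claim by $O_\delta(\epsilon N)$. A net of size $e^{O(N)}$ finishes the proof. ∎

**Lemma V.3.** *Let $b\ge b_0:=3-3/\sqrt2$, $\kappa>0$, $\gamma=b+\kappa\le3$ and $\mu=\kappa+\kappa^2/2$. Then*
$$Z:=\sup_{a>0}\int_{\mathbb R}\mathcal N_a(h-\kappa\tanh h-b)\,e^{-\mu\operatorname{sech}^2h}\,dh\ <\ \frac\gamma b\,e^{\kappa^2/6-\mu/\gamma}.$$

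*Proof.* Note that $b>0.878$ and $\kappa<2.122$. We use the following constants.

| Range of $\kappa$ | $c$ | $s_0$ | $C$ | $\Lambda$ | $Q_1$ |
|---|---|---|---|---|---|
| $(0,0.9]$ | $1/13$ | $3/5$ | $0.22$ | $1.62$ | $0.463$ |
| $[0.9,2.122]$ | $1/9$ | $3/8$ | $0.262$ | $1.122$ | $0.622$ |

We prove that $bZ<b+c\kappa^2\le\gamma e^{\kappa^2/6-\mu/\gamma}$.

*The second inequality.* Define $p$ by $1+p=(1+\kappa/2)/(1-c\kappa)$. We claim that $p-\ln(1+p)\le\kappa^2/6$. This holds at the left end of each range; in the second range it reads $11/18-\ln(29/18)\le0.135$. The derivative of the left side in $\kappa$ is at most $\kappa/3$ whenever
$$(1-c\kappa)^2(1+\kappa/2)\ge3(1/2+c)^2 .$$
This condition holds at both ends of each range, and hence throughout by log-concavity. The claim follows. The tangent bound $e^{-u}\ge(1+\ln(1+p)-u)/(1+p)$ now gives
$$\gamma e^{\kappa^2/6-\mu/\gamma}\ge\gamma-\frac\mu{1+p}=b+c\kappa^2.$$

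*The first inequality.* Let $R(h)=\kappa\tanh h-h$ and $\omega(s)=e^{-\mu s}-1+\kappa s$. Since $\int\mathcal N_a(b+R)(-R')\,dh=1$, the integral in the lemma equals
$$1+\int\mathcal N_a(b+R(h))\,\omega(\operatorname{sech}^2h)\,dh .$$
We need two facts about $\omega$.

First, $\omega(s_0)\le0$. With $u=\kappa s_0$, this says $(-\ln(1-u)-u)/u^2\le1/(2s_0)$. The left side is increasing, and the inequality holds at the right end of each range.

Second, $\omega(1)\le C\kappa^2$. This says $\mu+\ln(1-\kappa+C\kappa^2)\ge0$. That function vanishes at $\kappa=0$, and its derivative has the sign of $2C-(1-C)\kappa+C\kappa^2$. For $C=0.262$ this quadratic is always positive. For $C=0.22$ it changes sign once on $(0,0.9]$, and the function is positive at $0.9$.

Since $\omega$ is convex and $\omega(0)=0$, we get $\omega(s)\le C\kappa^2(s-s_0)_+/(1-s_0)$ on $[0,1]$. Define $h_1>0$ by $\operatorname{sech}^2h_1=s_0$, and let $Q(h)=(\tanh h-s_0h)/(1-s_0)$. Then $Q(h_1)\le Q_1$. On $(0,h_1]$ the ratio $R/Q$ is affine in $\kappa$ and monotone in $(\tanh h)/h$. Checking $h\to0$ and $h=h_1$ at the ends of each range gives $|R|\le\Lambda|Q|<0.878$ on $[-h_1,h_1]$.

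For all $a$ we have $\mathcal N_a(u)\le(2\pi e)^{-1/2}/|u|\le0.242/|u|$. Pairing $h$ with $-h$, we obtain
$$b(Z-1)\le0.242\,C\kappa^2\int_{-h_1}^{h_1}\frac{Q'(h)\,dh}{1-R^2/b^2}\le0.242\,C\kappa^2\,\frac{2(0.878)}\Lambda\operatorname{artanh}\frac{\Lambda Q_1}{0.878}.$$
The right side is below $0.074\kappa^2$ in the first range and below $0.108\kappa^2$ in the second. Both are smaller than $c\kappa^2$. ∎

Call $(V(h),|r|^2,\tau(r))$ the *profile* of $h$.

**Lemma V.4.** *Fix $(V,d,\tau)$ with $V\in[0,1]$ and $d>0$. Let $\gamma=1/(1/3+V)$ and $b=3\sqrt\tau$, and suppose that $b_0\le b<\gamma$. There is $\epsilon>0$ such that, almost surely for all large $N$, no $\epsilon$-solution has its profile within $\epsilon$ of $(V,d,\tau)$.*

*Proof.* Let $\kappa=\gamma-b$ and $g=\gamma/3$, and take $\mu$ and $Z$ from Lemma V.3. We choose small constants $\zeta\gg\eta\gg\epsilon$ in this order. Let $\tilde\Psi(h)=h-\gamma\tanh h-3Gr$, with $\gamma$ held fixed. Let $\mathcal R$ be the set of $h$ with $|\tilde\Psi(h)|\le\zeta$ and with profile within $\zeta$ of $(V,d,\tau)$. Put
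$$Y=\int_{\mathcal R}\mathcal N_{\eta^2}(\tilde\Psi(h))\,dh.$$

*A solution makes $Y$ large.* Suppose that $h_0$ is an $\epsilon$-solution of the stated kind. Let $M$ be the matrix of Lemma V.2 for $D=\operatorname{diag}(\operatorname{sech}^2h_0)$. It is within $O(\epsilon)$ of the Jacobian of $\tilde\Psi$ at $h_0$. Let $\xi$ be centered Gaussian with covariance $(M^TM+\zeta I)^{-1}$. With probability at least $1/2$ we have $\langle\xi^4\rangle\le6/\zeta^2$. For such $\xi$, Taylor's theorem gives
$$|\tilde\Psi(h_0+\eta\xi)/\eta-M\xi|\le C_\zeta(\eta+\epsilon/\eta),$$
and $h_0+\eta\xi\in\mathcal R$. Substituting $h=h_0+\eta\xi$ and applying Lemma V.2,
$$Y\ge\tfrac12e^{-\zeta N}\det(M^TM+\zeta I)^{-1/2}\ge\exp\big(N(1-g+\ln g-O(\zeta))\big).\tag{4}$$

*The mean of $Y$ is small.* Fix $h$ and condition on $\tau'=\tau(r)$. Put $q=h-\gamma\tanh h-3\tau'r$ and $a'=9\tau'|r|^2+\eta^2$. By (F4),
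$$\mathbb E[\mathcal N_{\eta^2}(\tilde\Psi(h))\mid\tau']\le(\sqrt{a'}/\eta)\,\mathcal N_{a'}(q).$$
Membership in $\mathcal R$ forces the profile condition and $|\langle q,r\rangle|=|\langle\tilde\Psi(h),r\rangle|\le2\zeta$. Both depend only on $(h,\tau')$. Under these conditions $a'=b^2d+O(\zeta)$, and the vector $u=h-\kappa\tanh h-b\mathbf 1=q+(3\tau'-b)r$ satisfies
$$|u|^2=|q|^2+b^2d(1-\sqrt\tau)^2+O(\zeta).$$
If $a$ is the largest value that $a'$ can take, it follows that
$$\mathcal N_{a'}(q)\le\mathcal N_a(u)\exp\big(N((1-\sqrt\tau)^2/2+O(\zeta))\big).$$
Multiply by $\exp(\mu N(V+\zeta)-\mu\sum_i\operatorname{sech}^2h_i)$, which is at least $1$ on $\mathcal R$. The integral over $h\in\mathbb R^N$ then factorizes. Also $\Pr(|\tau'-\tau|\le\zeta)\le e^{-N(J(\tau)-O(\zeta))}$. Therefore
$$N^{-1}\ln\mathbb EY\le\ln Z+\mu V+1-\sqrt\tau+\ln\sqrt\tau+O(\zeta).$$

By Markov's inequality, $Y$ exceeds the last expression in (4) with probability at most $e^{N(\Sigma+O(\zeta))}$, where
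$$\Sigma=\ln Z+\mu V+\frac\kappa3+\ln\frac b\gamma=\ln Z+\frac\mu\gamma-\frac{\kappa^2}6+\ln\frac b\gamma.$$
Lemma V.3 says that $\Sigma<0$. For small $\zeta$, the Borel–Cantelli lemma finishes the proof. ∎

*Proof of Theorem V.1.* Countably many of the open neighborhoods from Lemma V.4 cover all the triples considered there. We work on the almost sure event where all their conclusions hold, together with (F1) and (F3).

Suppose that along a subsequence there are vectors $h$ with $|\Psi(h)|\to0$ and $\langle\tanh h\rangle\le0.991$. We may assume that $\langle\tanh h\rangle\to m$ and that the profiles converge to $(V,d,\tau)$. Let $\gamma=1/(1/3+V)$. We have $d\ge(1-m)^2>0$, and (F3) gives $3\sqrt\tau\ge b_0$. So Lemma V.4 forces $3\sqrt\tau\ge\gamma$.

Since $\langle r,\Psi(h)\rangle\to0$ and $3\tau\ge\gamma^2/3$, we get $\liminf\langle f(r)\rangle\ge0$, where
$$f(s)=s\operatorname{artanh}(1-s)-\gamma s+\gamma(1-\gamma/3)s^2,\qquad0<s<2.$$
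This function is concave, because
$$f''(s)=-\frac2{s(2-s)^2}+2\gamma(1-\gamma/3)\le-\frac{27}{16}+\frac32<0.$$
Jensen's inequality gives $m>-1$ and $f(1-m)\ge0$, that is,
$$\operatorname{artanh}m\ \ge\ \gamma m+\gamma^2(1-m)/3.\tag{5}$$

If $m\le0$, the right side is $\gamma^2/3+\gamma(1-\gamma/3)m>m\ge\operatorname{artanh}m$, a contradiction.

If $0<m\le0.991$, then $V\le1-m^2$ gives $\gamma\ge3/(4-3m^2)$. So (5) implies
$$\Delta(m)+\frac{3(1-m)}{(4-3m^2)^2}\le0,\qquad\text{where }\ \Delta(m)=\frac{3m}{4-3m^2}-\operatorname{artanh}m.\tag{6}$$
The derivative $\Delta'$ has the sign of $-18m^4+21m^2-4$. Thus $\Delta$ decreases up to $m\approx0.490$, where it exceeds $-0.09$, increases up to $m\approx0.963$, and then decreases. Since $\Delta(0.8)>0$ and $\Delta(0.991)>0$, (6) fails on $[0.8,0.991]$. On $[0,0.8]$ we have $(4-3m^2)^2\le(4.75-3m)^2\le30(1-m)$. The second term in (6) is then at least $0.1$, so (6) fails there too.

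We have shown that $\liminf_N\inf\{|\Psi(h)|:\langle\tanh h\rangle\le0.991\}$ is almost surely positive. By Kolmogorov's zero–one law it is constant, and any smaller $\eta_0>0$ works. ∎

## VI. The Choice of Temperature $\alpha^2=\mathrm{SNR}/3$

We combine the last two sections with the entropy argument of [13].

*Proof of Theorem III.2.* Here $\pi\propto e^{-3F}$. Let $\nu_t$ be the law of $X_t$ from a maximizing initial state. The chain rule gives
$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\nu P_i)+\mathrm{KL}(\nu P_i\|\pi).$$
Averaging over $i$ and using convexity, $I(\nu_t)\le\mathrm{KL}(\nu_t\|\pi)-\mathrm{KL}(\nu_{t+1}\|\pi)$. Also $\mathrm{KL}(\nu_0\|\pi)\le N\ln2+3\max F=O(N)$. Since $I$ is convex, the average $\nu=T^{-1}\sum_{t<T}\nu_t$ has $I(\nu)=O(N/T)\to0$.

Apply Theorem IV.1 with $\eta=\min(\eta_0/2,\,0.001)$. Removing the noise changes $\Psi$ by $3A^Tw$, and $|3A^Tw|\le18/\sqrt S\le\eta_0/2$ once $S\ge S_0:=(36/\eta_0)^2$. So Theorem V.1 gives $\langle x\rangle>0.99$, that is $n(x)<N/200$, with $\nu$-probability tending to one. ∎

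## VII. Mixing Time with Two Temperatures

We now return to the two-temperature sampler and assume $S-2\ln N+\ln\ln N\to\infty$. Let $\mathcal C=\{x:F(x)\le N/60\}$ be the region where $\alpha^2=1$.

**Lemma VII.1.** *Fix $\rho>0$. There is $c>0$ such that, almost surely for all large $N$:*

*(a) every $x$ with $n(x)\le N/200$ lies in $\mathcal C$;*

*(b) every $x\in\mathcal C$ with $n(x)\ge\rho N$ has at least $cN$ coordinates whose flip lowers $F$ by at least $c$.*

*Proof.* Write $\tau_K=\tau(\mathbf 1_K)$. Since $|w|\to0$, we have $2F(x)=4n\tau_K+o(N)$ uniformly in $x$. Let $H_2$ be the binary entropy in nats. The Chernoff bound and a union bound over $K$ give three estimates.

* If $n\le0.005N$, then $\tau_K\le1.6$, because $J(1.6)>0.06>H_2(0.005)$.
* If $n\le0.017N$, then $\tau_K\ge0.51$, because $J(0.51)>0.09>H_2(0.017)$.
* If $n=\theta N\ge0.017N$, then $\tau_K\ge0.0085/\theta$. Indeed, $J(0.0085/\theta)-H_2(\theta)$ is positive at $\theta=0.017$. It is increasing because $\frac12(1-0.0085/\theta)>\theta\ln(1/\theta)$, as one sees by treating $\theta\le0.034$ and $\theta\ge0.034$ separately.

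Since $0.032<1/30<0.034$, the first estimate proves (a), and the other two show that $\tau_K\ge0.51$ on $\mathcal C$.

Flipping $i\in K$ lowers $F$ by $2a_i^T(\bar y-Ax)-2\|a_i\|^2$. These gains sum to $2(2\tau_K-1)n+o(N)\ge0.04\rho N-o(N)$, and their squares sum to $O(N)$. Part (b) follows from the Cauchy–Schwarz inequality. ∎

**Lemma VII.2.** *We have $\pi(\mathbf 1)\to1$ in probability. Moreover, for each $\epsilon\in(0,1)$ there is $\rho\in(0,1/400)$ such that, with probability tending to one, every $x$ with $1\le n(x)\le\rho N$ satisfies*
$$\mathbb E[n(X_1)\mid X_0=x]\le\Big(1-\frac{1-\epsilon}N\Big)n(x).$$

*Proof.* Let $\lambda_i=\|a_i\|^2+a_i^Tw$. Given $A$, the variable $S\lambda_i$ is Gaussian with mean and variance $S_i=S\|a_i\|^2$. Its density at $s$ is at most $(2\pi S_i)^{-1/2}e^{s-S_i/2}$. So, by (F1) and the SNR condition,
$$\mathbb E\big[\min(1,e^{-3S\lambda_i/2})\mid A\big]\le3(2\pi S_i)^{-1/2}e^{-S_i/2}=o(1/N).$$
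Hence $\vartheta:=\sum_ie^{-3S\lambda_i/2}\to0$ in probability. With probability tending to one, $\min_i\lambda_i\ge(\ln N)^{-2}$. This follows from $\vartheta\to0$ if $S\le\ln^2N$, and from the Gaussian tail bound otherwise. Also $\Pr(\lambda_i<0.1\mid A)\le N^{-0.81+o(1)}$, so with probability tending to one at most $N^{1/4}$ indices have $\lambda_i<0.1$.

Choose $\delta$ with $6400\delta^2=\epsilon/4$, and take $\rho<1/400$ from (F2). For $1\le n\le\rho N$ put $u_i=2\sum_{j\in K\setminus\{i\}}G_{ij}$. Call $i$ *bad* if $u_i<-\lambda_i/4$. We claim that
$$\#\{i\text{ bad}\}\le\epsilon n/2\qquad\text{and}\qquad\sum_{i\in K}u_i\ge-\frac12\sum_{i\in K}\lambda_i.\tag{7}$$
If $n\le N^{1/3}$, then $\max_i|u_i|\le2N^{-0.15}$ by (F1). No index is bad, and both claims hold.

Suppose that $n>N^{1/3}$. By (F2), the sum of $u_i^2$ over any set of at most $n$ indices is at most $4\delta^2n$. So at most $\epsilon n/4$ indices have $u_i<-1/40$. Every other bad index has $\lambda_i<0.1$, and there are $o(n)$ of these. Moreover $\sum_Ku_i\ge-2\delta n\ge-n/80$, while $\sum_K\lambda_i\ge n/11$. This proves (7).

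By Lemma VII.1(a), $x$ and its neighbors lie in $\mathcal C$. An update of coordinate $i$ therefore produces $-1$ with probability $1/(1+e^{2S(\lambda_i+u_i)})$. This is at most $e^{-3S\lambda_i/2}$ unless $i$ is bad. So the expected change of $n$ is at most $(-n+\epsilon n/2+\vartheta)/N$, which gives the drift bound.

For the same states, (7) gives
$$F(x)-F(\mathbf 1)=\sum_{i\in K}(2\lambda_i+u_i)\ge\frac32\sum_{i\in K}\lambda_i.$$
Their total weight relative to $\pi(\mathbf 1)$ is thus at most $e^\vartheta-1$. If $n>\rho N$, then $F(x)=\Omega(N)$ by (F3), while $F(\mathbf 1)=o(N)$. These states have total relative weight at most $2^Ne^{-\Omega(NS)}$. Hence $\pi(\mathbf 1)\to1$. ∎

*Proof of Theorem III.1.* By Lemma VII.2, $\pi(\mathbf 1)\to1$. Since $U$ is increasing, $\mathbf 1$ is then the ML solution. Fix a small $\epsilon'>0$, take the corresponding $\rho$ from Lemma VII.2, and let $\mathcal B=\{x:n(x)\le\epsilon'\rho N\}\subset\mathcal C$. Put $T=\lceil N\sqrt{\ln N}\rceil$.

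*Reaching $\mathcal C$.* From a state outside $\mathcal C$, couple our chain with the chain of Theorem III.2, using the same coordinates and the same uniform variables to decide each flip. A flip that stays outside $\mathcal C$ has the same probability in both chains. A flip into $\mathcal C$ is at least as likely in ours, since $S\ge3$. So the chains agree until ours enters $\mathcal C$. By Theorem III.2 and Lemma VII.1(a), this happens within $T$ steps with probability $1-o(1)$, uniformly in the start.

*Reaching $\mathcal B$.* Let $f(x)=\exp(\min(F(x)-N/60,0))$ and take $x\in\mathcal C\setminus\mathcal B$. By Lemma VII.1(b), the next step multiplies $f$ by at most $e^{-c}$ with probability at least $c/2$. A flip that raises $\ln f$ by $s>0$ is accepted with probability at most $e^{-Ss}$, and $e^{-Ss}(e^s-1)\le1/(S-1)\to0$. So for some constant $c'>0$,
$$\mathbb E[f(X_1)\mid X_0=x]\le(1-c')f(x).$$
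Since $e^{-N/60}\le f\le1$, the chain leaves $\mathcal C\setminus\mathcal B$ within $T$ steps with probability $1-o(1)$. Since $f=1$ outside $\mathcal C$, optional stopping shows that it exits to the complement of $\mathcal C$ with probability at most $1-c'$. Thus from any state, $\mathcal B$ is reached within $2T$ steps with probability at least $c'/2$. By the Markov property, it is reached within $\epsilon'N\ln N$ steps with probability $1-o(1)$.

*Reaching $\mathbf 1$.* Start in $\mathcal B$, and stop when $n=0$ or $n>\rho N$. By Lemma VII.2 the stopped process $n(X_t)$ is a supermartingale, so the second outcome has probability at most $\epsilon'$. The probability of not having stopped by time $t$ is at most $\epsilon'Ne^{-(1-\epsilon')t/N}$. This is at most $\epsilon'$ for $t\ge N\ln N/(1-\epsilon')$.

*Upper bound.* Stationarity gives $\pi(\mathbf 1)(1-P^t(\mathbf 1,\mathbf 1))\le1-\pi(\mathbf 1)$, so $P^t(\mathbf 1,\mathbf 1)=1-o(1)$ uniformly in $t$. Combining the three stages,
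$$\max_x\|P^t(x,\cdot)-\pi\|_{TV}\le2\epsilon'+o(1)\qquad\text{for }t\ge\Big(\epsilon'+\frac1{1-\epsilon'}\Big)N\ln N+2.$$

*Lower bound.* Start from $-\mathbf 1$. By the coupon collector bound [25], some coordinate has not been selected after $(1-\epsilon')N\ln N$ steps, with probability $1-o(1)$. The chain is then not at $\mathbf 1$, so its distance from $\pi$ is $1-o(1)$.

Since $\epsilon'$ is arbitrary, the theorem follows. ∎

## VIII. Conclusion

A reversible single-site Gibbs sampler solves the square Gaussian integer LS problem down to the ML threshold, and it mixes in $(1+o(1))N\ln N$ steps from the worst initial state. The scaling $\alpha^2=\Theta(\mathrm{SNR})$ suggested in [4] is enough to escape every trap, with a constant that does not depend on $N$. The colder temperature is needed only near the solution.

The results are asymptotic, and we have not optimized the constants $3$ and $1/30$ or estimated $S_0$. For the single temperature $\alpha^2=\mathrm{SNR}/3$, Theorem III.2 bounds the number of errors but not the total variation distance. We have not treated larger constellations or other aspect ratios, which would require new versions of the inequalities in Section V.

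## References

[1] J. Jaldén and B. Ottersten, "On the complexity of sphere decoding in digital communications," *IEEE Trans. Signal Process.*, 2005.

[2] B. Farhang-Boroujeny, H. Zhu and Z. Shi, "Markov chain Monte Carlo algorithms for CDMA and MIMO communication systems," *IEEE Trans. Signal Process.*, 2006.

[3] M. Hansen, B. Hassibi, A. G. Dimakis and W. Xu, "Near-optimal detection in MIMO systems using Gibbs sampling," *Globecom*, 2009.

[4] W. Xu, A. G. Dimakis and B. Hassibi, "On the mixing time of Markov chain Monte Carlo for integer least-square problems," arXiv:1203.2213, 2012.

[5] B. Hassibi, M. Hansen, A. G. Dimakis, H. A. J. Alshamary and W. Xu, "Optimized Markov chain Monte Carlo for signal detection in MIMO systems: an analysis of stationary distribution and mixing time," arXiv:1310.7305, 2013.

[6] H. Hu and Y. M. Lu, "The limiting Poisson law of massive MIMO detection with box relaxation," *IEEE J. Sel. Areas Inf. Theory*, 2020.

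[7] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405, 2026.

[8] R. Eldan, F. Koehler and O. Zeitouni, "A spectral condition for spectral gap: fast mixing in high-temperature Ising models," *Probab. Theory Relat. Fields*, 2022.

[9] OpenAI, "A spectral gap throughout the high-temperature Sherrington–Kirkpatrick phase," preprint, github.com/openai/math, 2026.

[10] A. S. Bandeira, A. El Alaoui and A. Rödder, "Mixing of Glauber dynamics on high overlap Gibbs measures," arXiv:2607.06813, 2026.

[11] V. Paliy and Y. Sohn, "Rapid mixing within a phase for Ising models," arXiv:2610.23777, 2026.

[12] B. A. Berg and T. Neuhaus, "Multicanonical ensemble: a new approach to simulate first-order phase transitions," *Phys. Rev. Lett.*, 1992.

[13] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, "Locally stationary distributions: a framework for analyzing slow-mixing Markov chains," *FOCS*, 2024.

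[14] D. J. Thouless, P. W. Anderson and R. G. Palmer, "Solution of 'Solvable model of a spin glass'," *Phil. Mag.*, 1977.

[15] Y. Kabashima, "A CDMA multiuser detection algorithm on the basis of belief propagation," *J. Phys. A*, 2003.

[16] D. L. Donoho, A. Maleki and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, 2009.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[18] M. Bayati, M. Lelarge and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[19] M. Mézard and A. Montanari, "Reconstruction on trees and spin glass transition," *J. Stat. Phys.*, 2006.

[20] A. J. Bray and M. A. Moore, "Metastable states in spin glasses," *J. Phys. C*, 1980.

[21] Z. Fan, S. Mei and A. Montanari, "TAP free energy, spin glasses, and variational inference," *Ann. Probab.*, 2021.

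[22] M. Celentano, Z. Fan, L. Lin and S. Mei, "Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models," arXiv:2311.08442, 2023.

[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[24] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, 1988.

[25] D. Levin, Y. Peres and E. Wilmer, *Markov Chains and Mixing Times*, American Mathematical Society, 2008.
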